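# Two extra dictionary elements separate uniqueness from linear stability in sparse coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—When samples are diverse enough, the sparse coding problem has a unique solution, and the recovery error is linear in the noise. We ask how much of this stability follows from uniqueness alone. For reconstructions with bounded coefficients, the answer is governed by the surplus $r=m-n$ of dictionary elements over dimensions. If $r\le 1$, every uniquely determined dictionary satisfying the spark condition is recovered with error linear in the noise $\varepsilon$. If $r=2$, the error can be of order $\varepsilon^{1/\omega}$ with $\omega$ exponential in $\sqrt m$, even for 3-sparse data. More generally, for each fixed sparsity $k\ge3$ and all $r\ge2$, the worst $\omega$ satisfies $\log\omega=\min(r\sqrt m,m)^{1+o(1)}$. The lower bound rests on a lemma that converts low-rank matrix problems into sparse coding problems. Such datasets are exceptional: for any supports of size $k$, uniqueness implies linear stability with probability one.**

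***Index Terms*—Dictionary learning, sparse coding, identifiability, Hölder stability, Łojasiewicz exponent, combinatorial matrix theory**

## I. Introduction

Dictionary learning factors a dataset $Y\in\mathbb R^{n\times N}$ as $AX$, where $A$ has $m$ columns and each column of $X$ has at most $k<m$ nonzero entries. To read the columns of $A$ as features of the data, one needs them to be determined by $Y$ and to move little when $Y$ is perturbed. Garfinkle and Hillar [1] pose these as separate questions and settle both under one hypothesis on the diversity of the samples. Here we study the relation between the two questions. Throughout, $Y$ has rank $n$ and columns $\mathbf y_i$.

**Definition 1.** *Following [1], an **$(m,k)$-scaffolding** of $Y$ is a set of $m$ lines through the origin such that each $\mathbf y_i$ lies in a sum of $k$ of them. We represent it by a matrix whose columns span the lines. We call $Y$ **identifiable** if it has exactly one such scaffolding $A$, and $A$ satisfies the spark condition: any $2k$ or fewer of its columns are independent. The **surplus** is $r=m-n$.*

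An identifiable $Y$ also has unique codes $X$. We compare dictionaries using the distance of [1], with the gap metric on lines:
$$d(A,B)=\min_{\pi\in\mathfrak S_m}\max_j\ \sin\angle(A_j,B_{\pi(j)}).$$

**Question 1.** *Suppose we know only that $Y$ is identifiable. How close to $A$ must a dictionary be if it reconstructs $Y$ within $\varepsilon$?*

Without a bound on the coefficients, it need not be close at all.

**Example 1.** Let $n=m=3$ and $k=2$, and take the nine samples
$$(0,1+s,s),\qquad(1+s,0,1),\qquad(s,-1,0),\qquad s\in\{1,2,4\}.$$
A plane through the origin that is not a coordinate plane contains at most one sample of each type. So a cover by three planes consists either of the coordinate planes or of planes containing one sample of each type. Such a triple has determinant $(1+s_1)s_3-s_1(1+s_2)$, which vanishes on $\{1,2,4\}^3$ only when $s_1=s_2=s_3$. The three resulting planes all contain $(1,1,1)$, so they do not come from a basis. Hence $Y$ is identifiable, with $A$ the identity. Yet tilting one of these planes slightly gives a basis that reconstructs $Y$ arbitrarily well and whose three lines approach $\mathbb R(1,1,1)$.

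The coefficients in this example diverge, so we keep them bounded.

**Definition 2.** *The **order** $\omega(Y)$ of an identifiable dataset is the infimum of those $\omega\ge1$ with the following property. For every $R$ there is a $C$ such that*
$$d(A,B)\le C\,\|Y-BX'\|^{1/\omega}\tag{1}$$
*whenever $B\in\mathbb R^{n\times m}$ has unit columns and $X'$ has $k$-sparse columns with entries bounded by $R$. Let $\omega_k(m,r)$ be the supremum of the orders of all identifiable datasets with surplus at most $r$.*

If $Y$ is stable in the sense of [1, Def. 2], the restriction on $X'$ can be dropped. Indeed, a small residual then puts $B$ near $A$, where the spark condition bounds the codes. The datasets of [1, Theorem 1] have order one. Our main theorem describes the general case.

**Theorem 1.** *(i) Every identifiable dataset with $m\le n+1$ satisfies (1) with $\omega=1$.*

*(ii) For each $k\ge3$ there are constants $c,C>0$ such that for all $m\ge C$ and $r\ge2$, with $s=\min(r,\sqrt m)$,*
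$$c\,s\sqrt m\;e^{-C\sqrt{\log s}}\ \le\ \log\omega_k(m,r)\ \le\ C\,s\sqrt m\,\log m.\tag{2}$$
*The upper bound also holds for $k\le2$.*

Thus $\log\omega_k(m,r)=\min(r\sqrt m,m)^{1+o(1)}$, uniformly in $r\ge2$. The first case in which linearity fails is already severe.

**Corollary 1.** *For each $k\ge3$ and all large $m$, there is an identifiable dataset of order at least $2^{c\sqrt m}$ whose dictionary is an orthonormal basis together with two further vectors.*

The reason is that changing the dictionary amounts to moving a matrix of rank $r$ subject to linear conditions on its individual rows. In rank one, rescaling the rows makes this problem linear. In rank two, the conditions can force one entry to be the square of another. With $m$ dictionary elements we can store a matrix of side about $\sqrt m$. It has about $s\sqrt m$ degrees of freedom, and each one used for a squaring doubles the order.

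Typical data behave much better. Theorem 2 shows that, with probability one, identifiability implies (1) with $\omega=1$ and no bound on the codes.

Sufficient conditions for uniqueness appear in [3]–[5]. The closest earlier results are [1] and its published extension [2], which prove linear stability when many samples lie on each member of a suitable family of supports. Generic local rigidity with known supports is studied in [6]. Degraded rates arise in statistical models as a separation parameter tends to zero [7], [8], whereas our dictionaries are fixed and can be incoherent. We know of no earlier treatment of Question 1.

Example 1 is a degenerate form of the nine-point configuration in [5], and related divergence of sparse factors is discussed in [9]. Our order is analogous to the rigidity order of a framework [10]. Encoding equations by incidences follows the idea of Mnëv's universality theorem [11], and repeated squaring is a standard source of large exponents [12].

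Section II states our main lemma and reduces stability to a bilinear equation. Sections III and IV prove the upper and lower bounds in Theorem 1. Section V treats random data, and Section VI is a discussion. The main lemma is proved in Appendix A.

## II. Preliminaries

We write $[m]=\{1,\dots,m\}$. For a matrix $M$, let $M_j$ be its $j$th column and $M_S$ the submatrix with columns in $S$.

**Definition 3.** *Fix $k\ge3$ and $1\le r\le q$. A **row system** is a finite list of affine equations in the entries of $M\in\mathbb R^{p\times q}$, each involving at most three entries, all from one row. We require the list to prescribe, entry by entry, a $(4k+1)r\times r$ block of the first $r$ columns in which any $r$ rows are independent. Let $\mathcal M_r$ be the set of $p\times q$ matrices of rank $r$ whose first $r$ columns are independent.*

A Vandermonde matrix can serve as the prescribed block. Every nontrivial combination of the columns of this block has more than $4kr$ nonzero entries.

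**Lemma 1 (Main Lemma).** *For each $k\ge3$ there is a constant $C_k$ with the following property. Given a row system and $m\ge C_kpq$, there are a dataset $Y$ spanning $\mathbb R^{m-r}$ and dictionaries $A(M)$, continuous in $M\in\mathcal M_r$, such that:*

*(a) The $(m,k)$-scaffoldings of $Y$ are exactly the $A(M)$ for which $M$ solves the system. All of these satisfy the spark condition.*

*(b) For $M\in\mathcal M_r$ near a solution $M^*\in\mathcal M_r$, we have $d(A(M^*),A(M))\ge c\|M-M^*\|$ for some $c>0$. Moreover, $A(M)$ reconstructs $Y$ with bounded $k$-sparse codes and with residual at most a constant times the largest violation of an equation by $M$.*

The lemma accounts for all competing dictionaries, whatever supports they use. We will also need two published results.

- (Gwoździewicz [13].) If a real polynomial $\phi$ of degree $e$ in $f$ variables has an isolated real zero at the origin, then $|\phi(u)|\ge c|u|^{(e-1)^f+1}$ near the origin, for some $c>0$.
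- (Behrend [14].) The set $\{0,\dots,L-1\}$ has a subset of size at least $L\exp(-C\sqrt{\log L})$ in which $a'+a''=2a$ implies $a'=a''=a$. Here $C$ is absolute.

Now fix an identifiable $Y=AX$, where $A$ has unit columns. The matrix $X$ has rank $m$. Otherwise $\mathbf v^\top X=0$ for some $\mathbf v\ne0$, and $A+\mathbf u\mathbf v^\top$ is another scaffolding for a suitable small $\mathbf u$. Choose $I\subseteq[N]$ with $X_I$ invertible, and mark one nonzero entry in each row of $X_I$.

Fix $k$-element sets $S_i\supseteq\operatorname{supp}X_i$. Below, $\Delta$ always denotes an $m\times N$ matrix that vanishes at the marked entries and has $\Delta_i$ supported in $S_i$. A *competitor* is a pair $(B,\Delta)$ sufficiently near $(A,0)$, and its residual is $\varepsilon=\|Y-B(X+\Delta)\|$. Constants in estimates for competitors may depend on $Y$.

**Lemma 2.** *(a) Suppose a matrix $B$ near $A$ is a scaffolding of $Y$, and $B(X_i+\Delta_i)=\mathbf y_i$ for all $i$ in a set containing $I$. Then $\Delta_i=0$ for these $i$.*

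*(b) Let $\omega\ge1$. If, for every choice of the $S_i$, competitors satisfy $\|\Delta_I\|=O(\varepsilon^{1/\omega})$, then (1) holds.*

*Proof.* (a) Uniqueness gives $B=AD$ with $D$ diagonal. The spark condition gives $D(X_i+\Delta_i)=X_i$, and the marked entries force $D$ to be the identity.

(b) If (1) fails for some $R$, take a sequence violating it with $C\to\infty$. Since $d\le1$, its residuals tend to zero. A subsequence has constant supports and converges to an exact factorization. The limiting lines are distinct, since a set of fewer than $m$ lines could be extended to many scaffoldings. So the limit is $(A,X)$ up to order and signs. Rescaling by factors tending to one turns the terms into competitors. For these,
$$B=Y_I(X_I+\Delta_I)^{-1}+O(\varepsilon)=A+O(\varepsilon^{1/\omega}),$$
a contradiction. □

Let the columns of $K\in\mathbb R^{m\times r}$ be a basis of $\ker A$, and put
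$$G=X_I^{-1}K,\qquad T=X_I^{-1}X_{I^c},\qquad\mathcal L(\Delta)=\Delta_{I^c}-\Delta_IT.$$
Consider the following equation in $\Delta$ and $Z\in\mathbb R^{r\times(N-m)}$:
$$\mathcal L(\Delta)=(K+\Delta_IG)\,Z.\tag{3}$$
Its $j$th row involves only $Z$ and the $j$th row of $\Delta$.

**Lemma 3.** *(a) Each competitor satisfies (3) up to $O(\varepsilon)$ for some $Z=O(\|\Delta\|)$.*

*(b) The origin is an isolated solution of (3).*

*(c) If $\mathcal L(\Delta)=KZ$, and either $Z=0$ or $\Delta_IG=0$, then $\Delta=0$ and $Z=0$.*

*Proof.* Put $X'=X+\Delta$ and $K'=K+\Delta_IG$. Then $K'=X'_IG$ and $\mathcal L(\Delta)=X'_{I^c}-X'_IT$, while $Y_IG=0$ and $Y_{I^c}=Y_IT$.

(a) These identities show that $BK'$ and $B\mathcal L(\Delta)$ are $O(\varepsilon)$. Let $A^+$ be a right inverse of $A$. The square matrix $[A^+,K']$ has bounded inverse, so $\mathcal L(\Delta)=A^+U+K'Z$ with $U,Z=O(\|\Delta\|)$. Applying $B$ gives $BA^+U=O(\varepsilon)$. Since $BA^+$ is near the identity, $U=O(\varepsilon)$.

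(b) Given a small solution, set $B=Y_I(X'_I)^{-1}$. Then $BK'=0$, so $B\mathcal L(\Delta)=0$ and $BX'=Y$. Lemma 2(a) gives $\Delta=0$, and hence $Z=0$.

(c) Every scalar multiple of $(\Delta,Z)$ solves (3), so (b) applies. □

## III. Deterministic Stability

We begin with surplus at most one.

*Proof of Theorem 1(i).* We claim that $\mathcal L(\Delta)=KZ$ has only the zero solution. For $r=0$ this is Lemma 3(c).

For $r=1$, take a solution, and let $\kappa_j$ and $g_j$ be the entries of the vectors $K$ and $\Delta_IG$. For small $t$, obtain $\Delta(t)$ by multiplying row $j$ of $\Delta$ by
$$\lambda_j(t)=\begin{cases}t\kappa_j/(\kappa_j-tg_j),&\kappa_j\ne0,\\0,&\kappa_j=0.\end{cases}$$
Since $\lambda_j\kappa_j=t(\kappa_j+\lambda_jg_j)$, the pair $(\Delta(t),tZ)$ solves (3) exactly. It tends to the origin as $t\to0$, so $Z=0$ by Lemma 3(b). Then $\Delta=0$ by Lemma 3(c), proving the claim.

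The linear part of (3) is therefore injective. By Lemma 3(a), competitors satisfy $\|\Delta\|=O(\varepsilon+\|\Delta\|^2)$, and so $\|\Delta\|=O(\varepsilon)$. Apply Lemma 2(b). □

For general $r$, we find $O(r\sqrt m)$ parameters from which the whole competitor can be recovered by solving linear systems.

*Proof of the upper bound in Theorem 1(ii).* We show that, for an absolute constant $C_0$,
$$\log\omega(Y)\le C_0\,k\min(r\sqrt m,m)\log m.\tag{4}$$

*Step 1: selecting samples.* Lemma 3(c) concerns two homogeneous linear systems. In each, solvability of column $i\notin I$ for $(\Delta_i,Z_i)$ is a linear condition on $\Delta_I$. Also, $\Delta_I=0$ forces $\Delta_i=KZ_i$, and then $\Delta_i=0$ and $Z_i=0$ by the spark condition.

The matrix $\Delta_I$ ranges over a space of dimension $(k-1)m$. So, in each system, at most $(k-1)m$ columns suffice to force $\Delta_I=0$. Hence there is $I'\supseteq I$ with $|I'|\le2km$ such that Lemma 3(c) remains true when all columns outside $I'$ are deleted. From now on, restrict $\Delta$, $Z$ and (3) in this way.

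*Step 2: selecting parameters.* Call row $j$ *heavy* if $j\in S_i$ for more than $k\sqrt m$ indices $i\in I'$, and *light* otherwise. The set $H$ of heavy rows has at most $2k\sqrt m$ elements. Choose a set $J$ of at most $r$ light rows such that these rows of $K$ span all its light rows.

Let $u=\pi(\Delta)$ list the free entries in the rows $J$ of $\Delta$, together with the rows $H$ of $\Delta_IG$. Then $\pi$ is linear, and $u$ has $f\le3kr\sqrt m$ coordinates.

*Step 3: elimination.* Regard $u$ as an independent variable. It determines the rows $J\cup H$ of $K+\Delta_IG$. Those rows of (3), together with $\pi(\Delta)=u$, thus form a linear system for $Z$ and the rows $J\cup H$ of $\Delta$. Its coefficients are affine in $u$.

At $u=0$ this system has only the zero solution. Indeed, the rows $J$ of $\Delta$ then vanish. So the rows $J$ of $KZ$ vanish, and hence so do all its light rows. Filling the remaining rows of $\Delta$ with zeros gives $\mathcal L(\Delta)=KZ$ and $\Delta_IG=0$, and Step 1 applies.

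Choose a square subsystem that is invertible at $u=0$. Cramer's rule gives a rational function $Z(u)$ with $Z(0)=0$. Substituting it in (3) gives a linear system for all of $\Delta$. At $u=0$ this reads $\mathcal L(\Delta)=0$, so it too has an invertible square subsystem, which defines $\Delta(u)$. Finally, put
$$B(u)=Y_I\big(X_I+\Delta(u)_I\big)^{-1}.$$
Then $\Delta(0)=0$ and $B(0)=A$. Each of the three systems has at most $4m^3$ unknowns. So all these functions can be written over one denominator $Q$ with $Q(0)\ne0$, with all degrees at most $m^{C_1}$ for an absolute constant $C_1$.

By Lemma 3(a), a competitor satisfies each system in turn up to $O(\varepsilon)$. Therefore
$$\Delta=\Delta(u)+O(\varepsilon),\qquad B=B(u)+O(\varepsilon)\qquad\text{at }u=\pi(\Delta).\tag{5}$$

*Step 4: one polynomial.* Consider the following rational functions:

- the entries of $\pi(\Delta(u))-u$;
- the entries of $\mathbf y_i-B(u)(X_i+\Delta(u)_i)$, for $i\in I'$;
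- the $(k+1)\times(k+1)$ minors of $[B(u)_{S_i},\mathbf y_i]$, for all $i\in[N]$.

Multiply each by $Q^{k+1}$, and let $\phi(u)$ be the sum of their squares. This is a polynomial of degree at most $m^{C_2}$, with $C_2$ absolute. In particular, the degree bound does not depend on $N$.

Suppose $u$ is small and $\phi(u)=0$. The vanishing minors make $B(u)$ a scaffolding of $Y$. Lemma 2(a) then gives $\Delta(u)=0$, so $u=0$. Thus the origin is an isolated zero of $\phi$.

For a competitor, (5) gives $\phi(u)=O(\varepsilon^2)$. Gwoździewicz's inequality now yields $|u|=O(\varepsilon^{1/\omega})$ with $\omega=m^{C_2f}$; this is trivial if $f=0$. By (5) and Lemma 2(b),
$$\log\omega(Y)\le C_2f\log m.$$

Step 4 also applies with $I'=I$ and with $u$ listing all $(k-1)m$ free entries of $\Delta_I$. No elimination is then needed to define $\Delta(u)$. The better of the two choices gives (4). □

**Remark 1.** If every $n$ columns of $A$ are independent, then so are every $r$ rows of $K$. We may then take $H=\emptyset$ and let $J$ consist of the $r$ least used rows. This gives $f\le2rk^2$, and so $\omega(Y)\le m^{O(rk^2)}$.

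## IV. Surplus Two and Beyond

We construct a row system that performs a long chain of squarings. An entry of a rank-$r$ matrix is a sum of $r$ products, so the main task is to isolate many individual products. We do this with a progression-free set, a device familiar from [15], [16]. For surplus two, take $\rho=1$ and $\Lambda=\{0\}$ below.

*Proof of the lower bound in Theorem 1(ii) and of Corollary 1.* Let $\nu$ be a positive multiple of $\rho\ge1$. Let
$$\Lambda=\{a_1,\dots,a_\lambda\}\subseteq\{0,\dots,\lceil\rho/2\rceil-1\}$$
be given by Behrend's theorem. Sums of two of its elements are less than $\rho$. So in $\mathbb Z_\rho$ we have
$$(t+\Lambda)\cap(t+2a-\Lambda)=\{t+a\}\qquad(a\in\Lambda).\tag{6}$$

We work in rank $2\rho$ and prescribe the top left $2\rho\times2\rho$ block of $M$ to be the identity. Then $M=UW$, where $U$ consists of the first $2\rho$ columns of $M$ and $W$ of its first $2\rho$ rows. Write each row of $U$ and each column of $W$ as a pair of vectors indexed by $\mathbb Z_\rho$.

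By prescribing entries, give $U$ the following rows:

- the constant rows $(\mathbf e_i,0)$, $(0,\mathbf e_i)$, $(\mathbf e_i,\mathbf e_i)$ and $(0,\mathbf e_i-\mathbf e_0)$ for $i\in\mathbb Z_\rho$, followed by the block required in Definition 3;
- a *working row* $(\alpha_t,\chi_t)$ for each $t\in[\nu]$, where $\chi_t$ is the indicator of $t+\Lambda$ and $\alpha_t$ is an unknown vector supported in $t+\Lambda$.

After the identity block, give $W$ the following columns:

- $(\xi_h,0)$ and $(0,\xi_h)$ for each $h\in\mathbb Z_\nu$, where $\xi_h$ is an unknown vector supported in $h-\Lambda$;
- $(0,\theta_t\mathbf 1)$ for $t=0,\dots,\nu$, where $\theta_t$ is an unknown scalar.

Row equations enforce this form of $W$. Its zeros are prescribed in the first $2\rho$ rows of $M$. The two copies of $\xi_h$ are equated in the rows $(\mathbf e_i,\mathbf e_i)$. The vectors $\theta_t\mathbf 1$ are kept constant by prescribing zeros in the rows $(0,\mathbf e_i-\mathbf e_0)$.

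Put $x_{tl}=\alpha_t(t+a_l)$ and $x'_{tl}=\xi_{t+2a_l}(t+a_l)$. These list every free entry of the $\alpha_t$ and $\xi_h$ exactly once. By (6), working row $t$ of $M$ has among its entries
$$x_{tl},\qquad\langle\chi_t,\xi_{t+2a_l}\rangle=x'_{tl},\qquad\langle\alpha_t,\xi_{t+2a_l}\rangle=x_{tl}x'_{tl},$$
as well as $\lambda\theta_0,\dots,\lambda\theta_\nu$. Each of the following is therefore a linear equation in two entries of that row:
$$x'_{tl}=x_{tl},\qquad x_{t1}=\theta_{t-1},\qquad x_{t,l+1}=x_{tl}x'_{tl}\ \ (l<\lambda),\qquad\theta_t=x_{t\lambda}x'_{t\lambda}.$$
Impose all of them. The solutions in $\mathcal M_{2\rho}$ now form a polynomial curve $M(\delta)$, on which
$$\theta_0=\delta,\qquad\theta_\nu=\delta^{2^{\nu\lambda}}.$$

Add the final equation $\theta_\nu=0$. The only remaining solution is $M(0)$, so Lemma 1 gives an identifiable dataset of surplus $2\rho$. For small $\delta$, the dictionary $A(M(\delta))$ is at distance at least $c|\delta|$ from $A(M(0))$. It has bounded codes and residual $O(|\delta|^{2^{\nu\lambda}})$. Hence
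$$\omega(Y)\ge2^{\nu\lambda}.\tag{7}$$

The system has $p\le(8k+7)\nu$ and $q\le6\nu$. So Lemma 1 applies whenever $\nu\le\nu_0:=\lfloor c_k\sqrt m\rfloor$, for a suitable $c_k\in(0,1)$. Take $\rho=\min(\lfloor r/2\rfloor,\nu_0)$, and let $\nu$ be the largest multiple of $\rho$ not exceeding $\nu_0$. Then $\nu\ge\nu_0/2$, and $\rho$ is comparable to $s$ up to factors depending on $k$. Behrend's bound and (7) give the left side of (2).

For Corollary 1, take $\rho=1$ and map $n$ independent columns of the dictionary to the standard basis. An invertible linear map changes distances, residuals and column norms by bounded factors, so it preserves the order. □

**Remark 2.** Coherence is not the cause of this behavior. Add to $U$ a further $L$ copies of each row of $\gamma\,\mathrm{Id}_{2\rho}$, and use the basis described in Appendix A as the standard basis. As $\gamma\to\infty$, the normalized extra elements approach flat vectors on disjoint sets of $L$ coordinates. The mutual coherence thus tends to $L^{-1/2}$. It can be made smaller than any fixed $\eta>0$, at the cost of constants depending on $\eta$.

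## V. Probabilistic Stability

The next result requires no diversity or regularity of the supports.

**Theorem 2.** *Fix any $k$-element sets $S_1,\dots,S_N\subseteq[m]$. Draw $A\in\mathbb R^{n\times m}$ and the entries of $X$ on these supports from a distribution with a density. With probability one, the following holds. If $Y=AX$ is identifiable, then there is a $C$ such that*
$$d(A,B)\le C\|Y-BX'\|$$
*for all $B$ with unit columns and all $X'$ with $k$-sparse columns.*

*Proof.* For each list $\tau$ of $N$ supports of size $k$, the pairs $(B,X')$ form a semialgebraic manifold $\mathcal P_\tau$ of dimension $e=m(n-1)+kN$. Let $\mu_\tau(B,X')=BX'$. Call a matrix *exceptional* if, for some $\tau$, it is either

1. a value of $\mu_\tau$ at a point where the differential is not injective, or
2. a limit of values of $\mu_\tau$ along which $\|X'\|\to\infty$.

We use standard properties of semialgebraic dimension [17, Chs. 2 and 9]. Matrices of the first kind form a set of dimension less than $e$, since $\mu_\tau$ has rank less than $e$ on each stratum of the set of such points. For $Y$ of the second kind, $(Y,0)$ lies in $\overline\Gamma\setminus\Gamma$, where
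$$\Gamma=\big\{\big(BX',(1+\|X'\|^2)^{-1}\big):(B,X')\in\mathcal P_\tau\big\}.$$
We have $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma\le e$. So the exceptional set has dimension less than $e$.

Normalize the columns of $A$ and rescale $X$ accordingly; this preserves absolute continuity. An identifiable dataset has only finitely many normalized factorizations. The pairs $(A,X)$ whose product is both identifiable and exceptional therefore form a semialgebraic set of dimension less than $e$, which has probability zero.

Now let $Y$ be identifiable and not exceptional, and suppose the linear bound fails along a sequence with $C\to\infty$. The residuals tend to zero, and we may assume $\tau$ is constant. The sequence is bounded, so a subsequence converges to some $(B^*,X^*)\in\mu_\tau^{-1}(Y)$. There $d(A,B^*)=0$ and $\mu_\tau$ is an immersion. Hence $\|B-B^*\|=O(\|Y-BX'\|)$, a contradiction. □

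Any almost-sure identifiability theorem for this model is thus also an almost-sure linear stability theorem, with the same number of samples.

## VI. Discussion

With bounded codes, uniqueness always yields a Hölder estimate. The exponent is one for typical data and for all data of surplus at most one. For $k\ge3$, it can be extremely small from surplus two onward.

**Measurement precision.** The competing dictionaries of Section IV satisfy the spark condition and generate their own reconstructions exactly. An observer whose noise level exceeds the residual cannot distinguish the two models, whatever algorithm is used. Asymptotically, each further digit of the dictionary in Corollary 1 costs at least $2^{c\sqrt m}$ digits of the data.

**The role of diversity.** For $m\le n+1$, the linear rate in [1] follows from uniqueness once the codes are bounded. For larger dictionaries and $k\ge3$, it is a separate consequence of the diversity hypothesis. A weaker deterministic condition for uniqueness need not preserve it.

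**Remaining questions.** Our lower bound does not cover $k=2$, and we have not optimized the dependence on $k$. For fixed $r$, the two sides of (2) differ by a factor of order $\log m$. We also have not determined whether the datasets of Section IV are stable in the sense of [1] when unbounded codes are allowed. Allowing such codes can only increase the worst recovery error.

## Appendix A: Combinatorial Matrix Theory

We prove Lemma 1 by storing each unknown vector as the common offset of ten dictionary elements. The following fact will force every competing dictionary to do the same.

**Lemma 4.** *Let $P_1,\dots,P_{10}$ be affinely independent vectors, any two of which differ in at most two coordinates. Then there is a vector $O$ such that each $P_a-O$ has at most one nonzero entry. At least nine of these differences are nonzero and have distinct supports.*

*Proof.* Translate so that $P_1=0$. If every $P_a$ is 1-sparse, take $O=0$. Otherwise we may assume $P_2=\alpha\mathbf e_1+\beta\mathbf e_2$ with $\alpha\beta\ne0$.

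A point with a nonzero coordinate $l\notin\{1,2\}$ must have the form $\alpha\mathbf e_1+\gamma\mathbf e_l$ or $\beta\mathbf e_2+\gamma\mathbf e_l$. Such a point exists, by independence. Two points of different forms must have the same term $\gamma\mathbf e_l$. So if both forms occurred, all the points would lie in a three-dimensional space.

We may thus assume that only the first form occurs, and take $O=\alpha\mathbf e_1$. A point supported in $\{1,2\}$ differs from a point of that form in coordinate $l$, so it differs from $O$ in at most one coordinate. The last assertion holds because the $P_a-O$ span a space of dimension at least nine. □

*Proof of Lemma 1 (Main Lemma).* Given a dictionary, say that a vector has *cost at most $s$* if it is a combination of at most $s$ columns. Cost zero means that the vector is zero. Let $V=\mathbb R^p$ have standard basis $\mathbf v_1,\dots,\mathbf v_p$.

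*Registers and tests.* We introduce vector unknowns $\mathbf w_j$, called *registers*. A *test* is a requirement of the form
$$\sum_{j\in J}\alpha_j\mathbf w_j+\mathbf c\ \text{ has cost at most }s,\tag{8}$$
where $\alpha_j\ne0$, $\mathbf c\in V$ and $|J|+s\le3$. Linear equations in at most three registers are tests with $s=0$.

For $t\in[p]$, $h\in[q]$ and $i\in[r]$, take registers $\mathbf m_{th},\mathbf s_{th},\mathbf u_{ih},\mathbf s'_{ih}$. With the convention $\mathbf s_{0h}=\mathbf s'_{0h}=0$, impose these tests:

- (T1) $\mathbf v_t$ has cost at most one.
- (T2) $\mathbf m_{th}+\gamma\mathbf v_t$ has cost at most one, for $\gamma=0,\dots,m$.
- (T3) $\mathbf s_{th}=\mathbf s_{t-1,h}+\mathbf m_{th}$.
- (T4) $\sum_h\alpha_h\mathbf m_{th}=\beta\mathbf v_t$, for each equation $\sum_h\alpha_hM_{th}=\beta$ of the row system.
- (T5) $\mathbf s_{pi}$ has cost at most one.
- (T6) $\mathbf u_{ih}+\gamma\mathbf s_{pi}$ has cost at most one, for $\gamma=0,\dots,m$.
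- (T7) $\mathbf s'_{ih}=\mathbf s'_{i-1,h}+\mathbf u_{ih}$, and $\mathbf s'_{rh}=\mathbf s_{ph}$.

Take $4k+1$ copies of all these registers and tests, and add tests equating corresponding registers in different copies. There are $L\le4(4k+1)pq$ registers in total.

Test (T2) forces $\mathbf m_{th}\in\mathbb R\mathbf v_t$, since otherwise the dictionary would contain $m+1$ distinct lines. Likewise, (T6) forces $\mathbf u_{ih}\in\mathbb R\mathbf s_{pi}$ when $\mathbf s_{pi}\ne0$.

*The dataset.* Let $n=m-r$. Name the standard basis vectors of $\mathbb R^n$ as follows: the $\mathbf v_t$, ten vectors $\mathbf e_{j,1},\dots,\mathbf e_{j,10}$ for each register $j$, and $\ell=n-p-10L$ further vectors called *pads*. Choose $C_k$ large enough that $\ell\ge6kr$.

Define *seeds*, each with a *budget* $b\le3$. Each difference $\mathbf e_{j,a}-\mathbf e_{j,a'}$ with $a\ne a'$ is a seed with budget two. For each test (8) and each choice of indices $a_j\in[10]$, the vector
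$$\sum_{j\in J}\alpha_j\mathbf e_{j,a_j}+\mathbf c\tag{9}$$
is a seed with budget $|J|+s$. The dataset $Y$ consists of

- all seeds;
- every sum of a seed of budget $b$ and $k-b$ distinct pads;
- $(k-1)\binom mk+1$ vectors in general linear position in the span of each $k$ pads.

Its span contains $V$, the pads and the differences $\mathbf e_{j,a}-\mathbf e_{j,a'}$. The seeds from (T2), (T3), (T6) and (T7) then supply every $\mathbf e_{j,a}$ in turn. So $Y$ spans $\mathbb R^n$.

*The dictionaries $A(M)$.* Write $M\in\mathcal M_r$ uniquely as $M_{[r]}W$. In every copy, set $\mathbf m_{th}=M_{th}\mathbf v_t$ and $\mathbf u_{ih}=W_{ih}M_i$, and let $\mathbf s_{th}$ and $\mathbf s'_{ih}$ be the partial sums. All these values lie in $V$. Let $A(M)$ have as columns
$$\text{the }\mathbf v_t,\qquad\text{the pads},\qquad\text{all }\mathbf e_{j,a}-\mathbf w_j,\qquad M_1,\dots,M_r.$$
The first three groups form a basis of $\mathbb R^n$. Every dependence is therefore a relation between the $M_i$ and the $\mathbf v_t$. If $M$ solves the system, such a relation has more than $4kr$ terms, so the spark condition holds.

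Each difference seed is a difference of two columns, and the seed (9) equals
$$\sum_{j\in J}\alpha_j(\mathbf e_{j,a_j}-\mathbf w_j)+\Big(\sum_{j\in J}\alpha_j\mathbf w_j+\mathbf c\Big).$$
Every test other than (T4) holds exactly, with coefficients continuous in $M$. For (T4), the norm of the second term is the violation of the corresponding equation. This proves the assertion about residuals in (b), and shows that solutions give scaffoldings.

Near a solution $M^*$, the lines of $A(M)$ are best matched with the corresponding lines of $A(M^*)$, because the latter are distinct. The line through $\mathbf e_{j,a}-M_{th}\mathbf v_t$ moves by at least $c|M_{th}-M^*_{th}|$. This completes (b).

It remains to show that an arbitrary scaffolding $B$ is some $A(M)$ with $M$ a solution. Since $Y$ spans $\mathbb R^n$, we have $\dim\ker B=r$.

*Step 1: every pad occurs in $B$.* By the pigeonhole argument of [4], the span of any $k$ pads contains $k$ independent samples coded on the same $k$ columns of $B$. It is therefore spanned by those columns.

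At most $\ell+r$ columns of $B$ lie in the span of all the pads. Suppose that $\mu\ge1$ pads are not parallel to any column. Then at most $r+\mu$ columns in that span involve two or more pads. The span of any $k$ pads contains at least as many such columns as it contains missing pads. Averaging over all sets of $k$ pads gives
$$\frac{\mu k}{\ell}\le(r+\mu)\frac{k(k-1)}{\ell(\ell-1)}.$$
So $\ell-1\le(k-1)(r+1)$, contrary to $\ell\ge6kr$. After rescaling, every pad is a column of $B$.

*Step 2: every seed meets its budget.* Call a vector in $\ker B$ *short* if it has at most $4k$ nonzero entries. Let $g\le r$ be the dimension of the span of the short vectors, and let $F\subseteq[m]$ be the union of their supports. Choosing a basis of short vectors shows that $|F|\le4kg$. Write $\bar x$ for a vector $x$ with its entries in $F$ set to zero.

Let $x$ be a $k$-sparse code for a seed of budget $b$. Choose a set $T$ of $k-b$ pad columns disjoint from $F\cup\operatorname{supp}x$. Let $x'$ be a $k$-sparse code for the seed plus these pads. Then $x'-x-\mathbf 1_T$ is short, so it vanishes on $T$. Thus $x'-\mathbf 1_T$ is a $b$-sparse code for the seed.

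*Step 3: most registers have values.* Call register $j$ *good* if the span of the differences $\mathbf e_{j,a}-\mathbf e_{j,a'}$ meets $\operatorname{Span}B_F$ only in zero, and *bad* otherwise. These spans are independent as $j$ varies, so at most $4kg$ registers are bad.

Fix a good $j$. Let $x_{aa'}$ be a 2-sparse code for $\mathbf e_{j,a}-\mathbf e_{j,a'}$, with $x_{aa}=0$, and put $P_a=\bar x_{a1}$. The vector $x_{aa'}-x_{a1}+x_{a'1}$ is short, so $\bar x_{aa'}=P_a-P_{a'}$. Since $j$ is good, the $P_a$ are affinely independent.

Apply Lemma 4 in the coordinates outside $F$. It gives 1-sparse vectors $Q_{j,a}=P_a-O$, and a set $G_j$ of nine indices for which they are nonzero with distinct supports. For distinct $a,a'\in G_j$, the vector $\bar x_{aa'}$ already has two nonzero entries, so it equals $x_{aa'}$. Hence there is one vector $\mathbf w_j$ with
$$\mathbf e_{j,a}-\mathbf w_j=BQ_{j,a}\qquad(a\in G_j).\tag{10}$$
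We take this as the value of register $j$. If $F=\emptyset$, then (10) holds for all $a\in[10]$.

*Step 4: tests involving only good registers hold.* Consider such a test. For each choice $\mathbf a=(a_j)$ with $a_j\in G_j$, let $x(\mathbf a)$ be a code for (9) within its budget, and put
$$z(\mathbf a)=x(\mathbf a)-\sum_{j\in J}\alpha_jQ_{j,a_j}.$$
By (10), $z(\mathbf a)$ is a code for $\sum_j\alpha_j\mathbf w_j+\mathbf c$, and it has at most six nonzero entries. The difference of two such codes is short, since $12\le4k$. So $\bar z(\mathbf a)$ does not depend on $\mathbf a$.

Since $|G_j|=9$ and $|J|\le3$, we can choose $\mathbf a$ so that the supports of the $Q_{j,a_j}$ are distinct and avoid that of $\bar z$. They also avoid $F$. Therefore
$$|\operatorname{supp}z(\mathbf a)|=|\operatorname{supp}x(\mathbf a)|-|J|\le s,$$
and the test holds. In particular, (T1) holds, so we may take every $\mathbf v_t$ to be a column of $B$.

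*Step 5: there are no short dependences.* Suppose $g\ge1$. Call $i\in[r]$ *spoiled* if each of the $4k+1$ copies has a bad register among the $\mathbf m_{ti}$ and $\mathbf s_{ti}$, $t\in[p]$. At most $4kg/(4k+1)<g$ indices are spoiled.

For each remaining $i$, use a copy in which these registers are good. Tests (T2), (T3), (T5) and the single-entry tests in (T4) give a vector $\mathbf b_i\in V$. It is parallel to a column of $B$, and it agrees with column $i$ of the prescribed block on the rows of that block.

Every nontrivial combination of the $\mathbf b_i$ thus has more than $4kr\ge|F|$ nonzero entries. In particular, they give columns distinct from each other and from the $\mathbf v_t$. Expanding them in the $\mathbf v_t$ produces a subspace of $\ker B$ of dimension at least $r-g+1$ with no nonzero vector supported in $F$. This subspace meets the span of the short vectors trivially. So $\dim\ker B\ge r+1$, a contradiction.

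*Step 6: conclusion.* We now have $F=\emptyset$, so all registers are good and all tests hold. By (T2), $\mathbf m_{th}=M_{th}\mathbf v_t$ for some matrix $M$, the same in every copy. It solves the row system by (T4), and $\mathbf s_{ph}=M_h$ by (T3). Its first $r$ columns are independent, and by (T6) and (T7) they span the others.

So $M\in\mathcal M_r$, and the registers have exactly the values used to define $A(M)$. By Step 1, (T1), (T5) and (10), the scaffolding $B$ contains all $m$ distinct lines of $A(M)$. The two scaffoldings therefore coincide. □

## References

[1] C. J. Garfinkle and C. J. Hillar, "Sparse coding is well-posed for diverse enough samples," manuscript.

[2] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[3] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, 2006.

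[4] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[6] M. Sitharam, M. Tarifi, and M. Wang, "Combinatorial rigidity of incidence systems and application to dictionary learning," arXiv:1603.04109.

[7] G.-J. Peng, "Honest physical-support inference after latent dictionary learning: Collision singularities and minimax resolution," arXiv:2607.16813.

[8] "Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries," arXiv:2612.26997.

[9] Q.-T. Le, E. Riccietti, and R. Gribonval, "Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support," arXiv:2112.00386.

[10] S. J. Gortler, M. Holmes-Cerfon, and L. Theran, "Higher order rigidity and energy," preprint, 2025.

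[11] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[12] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[13] J. Gwoździewicz, "The Łojasiewicz exponent of an analytic function at an isolated zero," *Comment. Math. Helv.*, vol. 74, pp. 364–375, 1999.

[14] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

[15] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[16] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, vol. 9, 1990.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
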